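# A Pitman–Koopman–Darmois Theorem for Assessing Implicit Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein tests for implicit generative models avoid high-dimensional estimation by conditioning each coordinate on a scalar summary of the others. We determine the generators for which this loses nothing. The summaries may be arbitrary continuous functions, and no parametric form or Markov structure is assumed. In dimension at least three, under a qualitative regularity condition, a density which does not split into independent blocks can have such summaries in only three ways. Up to uni-variate factors and transformations, it is the exponential of a multi-affine polynomial, a power of a multi-affine polynomial, or a function of a sum. A single curvature function separates the cases. As a consequence, such generators with bounded score on the unit cube can be estimated and tested in total variation at the uni-variate rate $n^{-1/3}$, up to a logarithm, in every fixed dimension and without knowing the summaries. This rate is optimal. With two-dimensional summaries the curse of dimensionality returns.

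## 1 Introduction

A synthetic data generator is often available only through its samples. Kernel Stein tests (Chwialkowski et al., 2016; Liu et al., 2016) need the score of the model and so do not apply to it directly. Xu and Reinert (2022a) proposed the NP-KSD test, which estimates a Stein operator from generated samples, one coordinate at a time. To make the estimation feasible, they condition each coordinate on a uni-variate summary of the others, such as their mean. They caution that the outcome can depend strongly on this choice.

For binary data, such as the graphs in Xu and Reinert (2022b), a perfect scalar summary always exists, namely the conditional probability itself. For continuous data it is not clear which generators have perfect scalar summaries. Nor is it clear that their existence helps, since each summary is an unknown function of all but one of the coordinates.

The first question resembles the one answered by Darmois (1935), Koopman (1936) and Pitman (1936): for independent samples from a regular model, sufficient statistics of fixed dimension exist only in exponential families. In our setting a single conditional distribution is unconstrained, as any one-parameter family can be combined with any summary. The restriction arises because all the conditionals belong to one joint density.

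**Our contributions.** We classify the densities with scalar summaries (Theorem 3.1). We then show that for these densities the summaries need not be chosen at all. In any fixed dimension $m\ge3$, a number of observations of order $\varepsilon^{-3}\log(1/\varepsilon)$ suffices to detect a total variation distance $\varepsilon$ (Theorem 3.3). This is optimal up to the logarithm, whereas two-dimensional summaries require at least order $\varepsilon^{-(m+5)/4}$ observations (Theorem 3.4).

Section 2 relates summary statistics to Stein operators. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Stein operators and summary statistics

**Notation.** Let $q$ be a positive $C^\infty$ density on a product $\Omega=I_1\times\dots\times I_m$ of open intervals, and let $F=\log q$. We write $x_{-i}$ for $x$ without its $i$-th coordinate. Subscripts on $F$, and on the function $K$ below, denote partial derivatives. Thus $F_i$ is the score of the conditional density of $x_i$ given $x_{-i}$. A polynomial is *multi-affine* if it has degree at most one in each variable. The letters $c,C$ denote positive absolute constants, and $c_m,C_m$ may depend on $m$.

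**Conditional Stein operators.** NP-KSD re-samples and averages the operators
$$\mathcal T^{(i)}g(x)=\partial_i g(x)+g(x)\,s_i\big(x_i,t_i(x_{-i})\big),$$
where $t_i$ is a summary statistic and $s_i$ is a conditional score. Take both to be continuous. For smooth, compactly supported $g$, integration by parts gives $\mathbb E_q\mathcal T^{(i)}g=\mathbb E_q[g\,(s_i-F_i)]$. Hence $\mathcal T^{(i)}$ is a Stein operator for $q$ exactly when
$$F_i(x)=s_i\big(x_i,t_i(x_{-i})\big)\qquad\text{for all }x\in\Omega. \tag{1}$$
Equation (1) says that the $i$-th full conditional depends on $x_{-i}$ only through $t_i$. When it fails, the Monte Carlo calibration of NP-KSD still controls the level, but $\mathcal T^{(i)}$ does not satisfy the Stein identity for $q$.

**Definition 2.1.** The density $q$ is *summarisable* if, for every $i$, equation (1) holds for some continuous real-valued $t_i$ and some function $s_i$.

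Continuity cannot be omitted, because a measurable real-valued function can encode all of $x_{-i}$.

**Interactions.** For $i\ne j$, write $i\sim j$ if $F_{ij}\not\equiv0$. We call $q$ *irreducible* if this graph is connected. Every $q$ is a product of irreducible factors, and it is summarisable if and only if they all are. Factors with one or two coordinates are always summarisable. The question therefore concerns irreducible densities with $m\ge3$.

We call $q$ *definite* if $F_{ij}$ has no zero whenever $i\sim j$. This is a strict monotone likelihood ratio condition for interacting pairs, with no lower bound on the strength of the interaction.

## 3 Generators with scalar summary statistics

**The classification.** Our main result is the following.

**Theorem 3.1.** *Let $m\ge3$, and let $q$ be irreducible and summarisable. Suppose that $q$ is definite or real-analytic. Then there are continuous functions $f_i(x_i)$ and smooth functions $u_i=u_i(x_i)$ such that $F(x)-\sum_i f_i(x_i)$ has one of the forms*

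- **(E)** *$P(u_1,\dots,u_m)$, with $P$ multi-affine;*
- **(P)** *$\gamma\log P(u_1,\dots,u_m)$, with $\gamma\ne0$, $P$ multi-affine and $P(u_1,\dots,u_m)>0$;*
- **(A)** *$G(u_1+\dots+u_m)$, with $G$ twice continuously differentiable;*

*or, only when $q$ is not definite, one of two singular versions of (A):*

- **(A′)** *$G(u_1\cdots u_m)$, where at least two of the $u_i$ have zeros;*
- **(A″)** *form (A) on each of the slabs cut out by a non-empty, locally finite set of exceptional values of one coordinate, say $x_1$. Here $|u_1|\to\infty$ at each exceptional value, and $G$ may depend on the slab, while $u_i,f_i$ for $i\ge2$ do not.*

*Conversely, every density of the form (E), (P), (A) or (A′) is summarisable.*

The converse is immediate. For (E), take $t_i=\partial P/\partial u_i$. For (P), divide this by the value of $P$ at a fixed $x_i$. For (A) and (A′), take the sum or the product of the $u_j$ with $j\ne i$. In particular, for definite densities, (E), (P) and (A) are exactly the summarisable ones.

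The theorem also describes every smooth summarisable density locally. Any open set contains a box on which each $F_{ij}$ either vanishes identically or has no zero. On that box the theorem applies to each irreducible factor with at least three coordinates.

The proof, in Appendix A, rests on the function
$$K=\frac{\partial_i\partial_j\log|F_{ij}|}{F_{ij}},\qquad i\sim j. \tag{2}$$
Up to a constant factor, this is the curvature of the indefinite metric $F_{ij}\,dx_i\,dx_j$. We show that summarisability forces it to be the same for all interacting pairs. Then $K=0$ gives (E), a non-zero constant gives (P) with $\gamma=-2/K$, and a non-constant $K$ gives (A) or its singular versions.

**Model assessment with unknown summaries.** Now let $\Omega=(0,1)^m$, $m\ge3$ and $L\ge1$. Let $\mathcal S_L$ be the class of densities which satisfy the hypotheses of Theorem 3.1 and have $|F_i|\le L$ for all $i$. The score bound is the only quantitative assumption. In particular, no bounds are placed on $t_i$, $u_i$, $G$ or $\gamma$. For $0<\varepsilon\le1$, put
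$$\mathcal H(\varepsilon)=m\Big(2^m+\frac{Lm^2}{\varepsilon}\Big)\log\frac{Lm}{\varepsilon}.$$

**Proposition 3.2.** *There is a set $\mathcal N_\varepsilon\subset\mathcal S_L$ with $\log|\mathcal N_\varepsilon|\le C\mathcal H(\varepsilon)$ such that every $q\in\mathcal S_L$ satisfies*
$$\mathrm{TV}(q,r)\le\|\log q-\log r\|_\infty\le\varepsilon$$
*for some $r\in\mathcal N_\varepsilon$. For the subclass of exchangeable densities, the term $2^m$ can be omitted.*

We observe $n$ independent samples from a distribution $p$, and may draw $N$ independent samples from a generator with distribution $q$. The null hypothesis is $p=q$.

> **Algorithm 1: Assessment without a choice of summary statistic**
>
> **Input:** observed sample with empirical distribution $\mathbb P_n$; generator; $N$, $L$, $\varepsilon$.
>
> 1. Generate $N$ samples, with empirical distribution $\mathbb Q_N$.
> 2. Let $\mathcal Y$ consist of the sets $\{r>r'\}$ with $r,r'\in\mathcal N_{\varepsilon/10}$. Write $\|\mu\|_{\mathcal Y}=\max_{A\in\mathcal Y}|\mu(A)|$.
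> 3. Let $\hat q$ minimise $\|r-\mathbb Q_N\|_{\mathcal Y}$ over $r\in\mathcal N_{\varepsilon/10}$.
>
> **Output:** the estimate $\hat q$. Reject if $\|\mathbb P_n-\mathbb Q_N\|_{\mathcal Y}>0.3\,\varepsilon$.

**Theorem 3.3.** *Let $0<\alpha<1$ and $N\ge n\ge C\varepsilon^{-2}\{\mathcal H(\varepsilon)+\log(1/\alpha)\}$. For any $p$ and $q$, the following hold with probability at least $1-\alpha$.*

1. *If $p=q$, the test does not reject.*
2. *If $\mathrm{TV}(p,q)\ge\varepsilon$, and both $p$ and $q$ lie within total variation distance $\varepsilon/50$ of $\mathcal S_L$, the test rejects.*
3. *$\mathrm{TV}(\hat q,q)\le3\,\mathrm{TV}(q,\mathcal S_L)+\varepsilon/2$.*

The densities $p$ and $q$ may have different summaries and different types. For fixed $m$ and $L$, the rate is $(\log n/n)^{1/3}$. This is faster than the rate $n^{-1/4}$ for estimating one unrestricted Lipschitz conditional density given a known scalar summary. For exchangeable densities, the smaller net in Proposition 3.2 makes the sample size polynomial in $m$.

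**Optimality.** A test *succeeds* on a class at separation $\varepsilon$ if, for all $p,q$ in the class, it errs with probability at most $1/3$ both when $p=q$ and when $\mathrm{TV}(p,q)\ge\varepsilon$. Let $\mathcal S_L^{(2)}$ be the class of irreducible definite densities with $|F_i|\le L$ which satisfy (1) with smooth $\mathbb R^2$-valued summaries.

**Theorem 3.4.** *Whatever the value of $N$:*

1. *for $\varepsilon\le c$, success on $\mathcal S_L$ requires $n\ge c\,(\varepsilon^{-3}+e^{cm})$;*
2. *for $\varepsilon\le c_m$, success on $\mathcal S_L^{(2)}$ requires $n\ge c_m\,\varepsilon^{-(m+5)/4}$.*

Estimating both densities gives a test, so these are also lower bounds for estimation. Thus the exponent $3$ and an exponential term in $m$ are both necessary. Under these assumptions, one is the only positive summary dimension for which the exponent stays bounded as $m$ grows.

**Related works.** Besag (1974) and Arnold and Strauss (1991) derived the joint densities whose conditionals lie in prescribed exponential families. Form (E) belongs to this theory. Other prescribed families have been treated individually; see Arnold et al. (2001). For example, Pareto conditionals lead to instances of (P). In Theorem 3.1 the families are not prescribed, and their form is part of the conclusion.

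The mixed derivative $F_{ij}$ is the dependence function of Holland and Wang (1987), which Wang and Ip (2008) used to study compatibility. The metric behind (2) is that of Kim and McCann (2010) in optimal transport. For constant $K$, equation (2) is Liouville's equation, and we use its classical linearisation. For non-constant $K$ we use a separability argument in the manner of Leontief (1947). The treatment of merely continuous statistics follows an idea from classical sufficiency theory; see Barndorff-Nielsen and Pedersen (1968).

Vandermeulen and Ledent (2021) obtained the rate $n^{-1/3}$, up to logarithms, for low-rank densities with Lipschitz factors. Their models overlap with the case $\gamma=1$ of (P). Vandermeulen et al. (2024) obtained $n^{-1/(2+r)}$, up to logarithms, for Markov random fields with largest clique size $r$. The densities considered here may have a complete graph, in which case that rate is $n^{-1/(2+m)}$.

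Algorithm 1 uses the minimum distance method of Yatracos (1985). The covering bound uses sign patterns of polynomials, as in Goldberg and Jerrum (1995). The lower bounds use the second moment method (Ingster and Suslina, 2003).

## 4 Examples

**Classical models.** Gaussian densities, Gaussian copulas and Besag's one-parameter auto-models have form (E). Farlie–Gumbel–Morgenstern copulas and mixtures of two product densities have form (P) with $\gamma=1$. Smooth positive Archimedean copula densities and spherically symmetric densities have form (A). The singular versions are illustrated by $G(x_1x_2x_3)$ and $G(x_1e^{x_2+x_3})$.

**The sample mean.** If every $t_i$ is the mean of $x_{-i}$, then (1) gives $F_{ij}=F_{il}$ for distinct $i,j,l$. The integration step in Appendix A.4 then yields $F=\sum_i f_i(x_i)+G(\sum_i x_i)$. A Gaussian density has this form only if all off-diagonal entries of its precision matrix are equal.

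**Gaussian mixtures.** The synthetic null models of Xu and Reinert (2022a) are a product density and a mixture of two product densities, and both are summarisable. A third component usually destroys this property. Consider a mixture of $\mathcal N(\mu_a,I)$, $a=1,2,3$. Suppose that the first coordinates of the means are distinct and that the vectors of their remaining coordinates are not collinear. Then the first full conditional determines the three posterior weights, and these vary injectively on a two-dimensional plane. No continuous scalar summary can therefore exist.

## 5 Conclusion and future directions

Scalar summaries give exact coordinate Stein operators for three families of generators. Within these families, assessment is possible at a uni-variate rate without choosing a summary.

Algorithm 1 searches a very large finite set and is not computationally efficient. We make no claim that a kernel test attains its rate. A logarithmic factor remains between the bounds in $\varepsilon$, and the optimal dependence on $m$ is open. Other open questions are the rates under higher smoothness, a global classification of smooth densities which are neither definite nor analytic, and the analytic case with vector-valued summaries.

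## References

Arnold, B. C., Castillo, E. and Sarabia, J. M. (2001). Conditionally specified distributions: an introduction. *Statistical Science* 16, 249–274.

Arnold, B. C. and Strauss, D. J. (1991). Bivariate distributions with conditionals in prescribed exponential families. *J. R. Stat. Soc. B* 53.

Barndorff-Nielsen, O. and Pedersen, K. (1968). Sufficient data reduction and exponential families. *Math. Scand.* 22.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B* 36.

Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. *ICML*.

Darmois, G. (1935). Sur les lois de probabilité à estimation exhaustive. *C. R. Acad. Sci. Paris* 200.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

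Holland, P. W. and Wang, Y. J. (1987). Dependence function for continuous bivariate densities. *Comm. Statist. Theory Methods* 16.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kim, Y.-H. and McCann, R. J. (2010). Continuity, curvature, and the general covariance of optimal transportation. *J. Eur. Math. Soc.* 12.

Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Trans. Amer. Math. Soc.* 39.

Leontief, W. (1947). Introduction to a theory of the internal structure of functional relationships. *Econometrica* 15.

Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.

Pitman, E. J. G. (1936). Sufficient statistics and intrinsic accuracy. *Proc. Cambridge Philos. Soc.* 32.

Vandermeulen, R. A. and Ledent, A. (2021). Beyond smoothness: incorporating low-rank analysis into nonparametric density estimation. *NeurIPS*. arXiv:2204.00930.

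Vandermeulen, R. A., Tai, W. M. and Aragam, B. (2024). Dimension-independent rates for structured neural density estimation. arXiv:2411.15095.

Wang, Y. J. and Ip, E. H. (2008). Conditionally specified continuous distributions. *Biometrika* 95, 735–746.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Whitney, H. (1957). On functions with bounded $n$th differences. *J. Math. Pures Appl.* 36.

Xu, W. and Reinert, G. (2022a). A kernelised Stein statistic for assessing implicit generative models. arXiv:2206.00149.

Xu, W. and Reinert, G. (2022b). AgraSSt: approximate graph Stein statistics for interpretable assessment of implicit graph generators. *NeurIPS*.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## A Proof of Theorem 3.1

### A.1 Step 1: A common curvature

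**Lemma A.1.** *For distinct $i,j,l$, we have $F_{ij}F_{iil}=F_{il}F_{iij}$. In particular, $\partial_i(F_{il}/F_{ij})=0$ wherever $F_{ij}\ne0$.*

*Proof.* Suppose the identity fails at some point. Then the map $(x_j,x_l)\mapsto(F_i,F_{ii})$, with the other coordinates fixed, has non-zero Jacobian there and is injective on a disc. By (1), its value is determined by $t_i$. So $t_i$ is a continuous injection of a disc into $\mathbb R$, which is impossible. ∎

Fix an open box $B\subset\Omega$ on which $F_{ij}$ has no zero for each $i\sim j$. In the definite case take $B=\Omega$. In the analytic case such a box exists because a non-zero analytic function has a nowhere dense zero set. By Lemma A.1, the function $a_i=F_{iij}/F_{ij}$ on $B$ does not depend on the neighbour $j\sim i$.

**Lemma A.2.** *On $B$, the function (2) is the same for all pairs $i\sim j$. Moreover,*
$$\partial_l a_i=KF_{il}\qquad(l\ne i), \tag{3}$$
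$$F_{ij}K_l=F_{il}K_j\qquad(i,j,l\text{ distinct}). \tag{4}$$

*Proof.* For $i\sim j$, write $K^{ij}=\partial_ja_i/F_{ij}$. This is the expression in (2), so $K^{ij}=K^{ji}$. Take $l\ne i,j$, and put
$$\rho=F_{il}/F_{ij},\qquad Z=\partial_l-\rho\,\partial_j .$$
Then $ZF_i=0$ by definition, and $ZF_{ii}=0$ by Lemma A.1.

If $Zf=0$, differentiation in $x_j$ gives $Z(\partial_jf)=(\partial_j\rho)\,\partial_jf$. This holds in particular for $f=F_i$. The quotient rule therefore shows that
$$Zf=0\quad\Longrightarrow\quad Z\big(\partial_jf/F_{ij}\big)=0 .$$
Taking $f=F_{ii}$ gives $Za_i=0$. Taking $f=a_i$ then gives $ZK^{ij}=0$.

The equation $Za_i=0$ reads $\partial_la_i=K^{ij}F_{il}$. Hence $K^{il}=K^{ij}$ whenever $l\sim i$. Since the graph is connected, all the $K^{ij}$ coincide, and (3) follows. The equation $ZK=0$ is (4) when $i\sim j$. The case $i\sim l$ is symmetric, and otherwise both sides of (4) vanish. ∎

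### A.2 Step 2: Constant curvature

Suppose that $K$ is constant on $B$. By (3), $a_i=KF_i+b_i(x_i)$ for some function $b_i$. Since $F_{iil}=a_iF_{il}$ for every $l\ne i$, it follows that
$$F_{ii}-\tfrac K2F_i^2-b_i(x_i)F_i=d_i(x_i) \tag{5}$$
for some function $d_i$.

If $K=0$, equation (5) is linear, and constants solve its homogeneous part. If $K\ne0$, then $Y=e^{-KF/2}$ satisfies the linear equation
$$\partial_i^2Y=b_i\,\partial_iY-\tfrac K2d_iY .$$

Fix $x^0\in B$ and put $\tilde F(x)=F(x)-\sum_iF(x_i,x^0_{-i})$. Let $R=\tilde F$ if $K=0$, and $R=e^{-K\tilde F/2}$ otherwise. On $B$, the sections $x_i\mapsto R(x_i,x_{-i})$ lie in a two-dimensional space which contains the constants. For $K=0$ this is the homogeneous solution space of (5). For $K\ne0$ it is the solution space of the equation for $Y$, divided by the positive solution $Y(\cdot,x^0_{-i})$.

Equivalently, for all $\xi_1,\xi_2,\xi_3,y,y'$, the determinant with rows
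$$\big(1,\ R(\xi_a,y),\ R(\xi_a,y')\big),\qquad a=1,2,3,$$
vanishes. In the analytic case this identity extends from $B$ to $\Omega$.

Let $u_i$ be a non-constant section of $R$ in direction $i$; one exists because $i$ has a neighbour. Every section in that direction is then an affine function of $u_i$. Interpolating between two points with different values of $u_i$, one coordinate after another, gives $R=P(u_1,\dots,u_m)$ with $P$ multi-affine. This is (E) if $K=0$, and (P) with $\gamma=-2/K$ otherwise.

### A.3 Step 3: Non-constant curvature

Suppose that $K$ is not constant on $B$. Shrink $B$ so that each $K_j$ either vanishes identically or has no zero, and so that the set $V=\{j:K_j\ne0\}$ is non-empty.

We claim that $V$ contains every index. Suppose that $l\notin V$, and let $j\in V$. By (4), $F_{il}=0$ for all $i\ne j,l$, so $j$ is the only possible neighbour of $l$. As $l$ has a neighbour, $V=\{j\}$, and the graph is a star with centre $j$.

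Since $m\ge3$, the star has two leaves $l,l'$. Because $F_{ll'}=0$, the function $a_j=F_{jjl}/F_{jl}$ does not depend on $x_{l'}$. Then (3) gives $KF_{jl'}=0$, so $K=0$ on $B$. This contradicts $K_j\ne0$ and proves the claim.

By (4), $F_{ij}/(K_iK_j)$ is now the same for all pairs, so all pairs interact. Moreover,
$$\rho_{jl}:=K_j/K_l=F_{ij}/F_{il}\qquad\text{for every }i\ne j,l.$$
By Lemma A.1, $\rho_{jl}$ depends only on $(x_j,x_l)$. Fix $x^0\in B$ and define
$$v_j(x_j)=\rho_{ji}(x_j,x_i^0)\,K_i(x^0).$$
The identity $\rho_{jl}=\rho_{ji}\rho_{il}$ shows that $v_j$ does not depend on the choice of $i\ne j$, and that $\rho_{jl}=v_j/v_l$. Hence there is a single function $\Lambda$ on $B$ with
$$F_{ij}=\Lambda\,v_i(x_i)\,v_j(x_j)\qquad(i\ne j). \tag{6}$$
Since $F_{ijl}=v_iv_j\,\partial_l\Lambda$ is symmetric in three distinct indices, (6) implies
$$\partial_j\Lambda/v_j=\partial_l\Lambda/v_l\qquad\text{for all }j,l. \tag{7}$$

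### A.4 Step 4: The definite case

Here no $F_{ij}$ has a zero on $\Omega$. We first extend (6) from $B=B_1\times B_{-1}$ to $I_1\times B_{-1}$.

By Lemma A.1, on the larger box the function $M=F_{1j}/v_j$ is the same for all $j\ge2$. For distinct $j,l\ge2$,
$$\partial_1\frac{F_{jl}}{v_jv_l}=\frac{\partial_lM}{v_l}=\frac{\partial_jM}{v_j},$$
so this derivative does not depend on the pair. The functions $F_{jl}/(v_jv_l)$ agree on $B$, and hence they agree on the larger box. Call their common value $\Lambda$.

The ratio $M/\Lambda=v_lF_{j1}/F_{jl}$ does not depend on $x_j$, by Lemma A.1. This holds for each $j\ge2$, so the ratio is a non-vanishing function of $x_1$, and it extends $v_1$. Repeating the argument in each coordinate gives (6), and hence (7), on $\Omega$.

Let $u_j$ be a primitive of $v_j$. In the coordinates $u_1,\dots,u_m$, the domain is a box, and by (7) all partial derivatives of $\Lambda$ coincide. Thus $\Lambda=g(\sum_j u_j)$ for a smooth $g$. Choose $G$ with $G''=g$. By (6), all mixed second derivatives of $F-G(\sum_j u_j)$ vanish, so this function is a sum of uni-variate functions. This is (A).

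### A.5 Step 5: The analytic case

Up to a constant, $v_j$ is a ratio of mixed derivatives of $F$ along a line through $x^0$. It therefore extends to a meromorphic function on $I_j$. Equations (6) and (7) persist on $\Omega$ as identities between quotients of analytic functions.

The function $\Lambda=F_{ij}/(v_iv_j)$ is in fact analytic on $\Omega$. Near any point it is a convergent power series divided by a monomial in the $i$-th and $j$-th centred coordinates. The pair can be chosen to avoid any given index, so no variable occurs with a negative power.

**Lemma A.3.** *Let $Q\subset\Omega$ be an open box on which no $v_j$ has a pole, and let $S=\sum_j\int v_j$. Then $\Lambda=g(S)$ on $Q$, where $g$ is continuous on $S(Q)$ and analytic in its interior. Consequently $F$ has form (A) on $Q$.*

*Proof.* The critical points of $S$ are isolated, so their complement $Q'$ is connected. By (7), near each $x\in Q'$ we have $\Lambda=g_x(S)$ for a unique analytic germ $g_x$ at $S(x)$.

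Let $g$ be the maximal analytic continuation of one of these germs to a real interval. By the identity theorem and maximality, the set of $x$ for which $g_x$ is a germ of $g$ is open and closed in $Q'$. Hence $\Lambda=g(S)$ on $Q'$.

The open interval $S(Q')$ is dense in $S(Q)$. If an end point is attained at some $x^*\in Q$, then every neighbourhood of $x^*$ is mapped onto a one-sided neighbourhood of that end point, so $g$ tends to $\Lambda(x^*)$ there. By continuity, $\Lambda=g(S)$ on $Q$. Finally, take $G''=g$ as in Step 4. ∎

**At most one $v_j$ has poles.** If none has, Lemma A.3 gives (A). Suppose that only $v_1$ has poles. Then the lemma applies on each slab between them, and $|u_1|\to\infty$ at each pole.

For distinct $j,l\ge2$, equation (6) shows that $F_j/v_j-F_l/v_l$ does not depend on $x_1\in I_1$. On a slab this function equals $f_j'/v_j-f_l'/v_l$. So the functions $f_j$ belonging to two slabs differ by $\lambda u_j$ plus a constant, with the same real number $\lambda$ for all $j\ge2$. As $\lambda\sum_{j\ge2}u_j=\lambda S-\lambda u_1$, this difference can be absorbed into $G$ and $f_1$. This gives (A″).

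**At least two $v_j$ have poles.** Let $\xi$ be a pole of $v_j$. By (6), $\Lambda$ vanishes on the hyperplane $x_j=\xi$. Write
$$\Lambda=(x_j-\xi)^\nu\Lambda^*(x_{-j})+\dots,\qquad 1/v_j=\beta\,(x_j-\xi)+\dots,$$
with $\nu\ge1$ and $\Lambda^*\not\equiv0$. Comparing coefficients of $(x_j-\xi)^\nu$ in (7) gives
$$\partial_l\Lambda^*=\nu\beta\,v_l\Lambda^*\qquad(l\ne j).$$

Now $\Lambda^*$ vanishes whenever $x_l$ is a pole of $v_l$, and some $v_l$ with $l\ne j$ has a pole. Hence $\beta\ne0$, so $\xi$ is a simple pole with residue $1/\beta$. Moreover, $\nu\beta v_l$ is the logarithmic derivative of an analytic function, so its residues are positive integers.

Applying this to poles in two different coordinates shows that all residues are positive integer multiples of one non-zero number. Rescale the $v_j$ by a common constant, and $\Lambda$ accordingly, so that the residues are positive integers with greatest common divisor one. Then $v_j=u_j'/u_j$ for analytic functions $u_j$ on $I_j$, whose orders of vanishing are these residues. Put $W=\prod_j u_j$.

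The zero hyperplanes of $W$ cut $\Omega$ into boxes $Q$. On each of them $\Lambda=g_Q(|W|)$, by Lemma A.3. Consider a wall between two boxes, on which $W$ vanishes to order $k$. Near an interior point of the wall, $W=\pm z^k$ for an analytic function $z$ with $dz\ne0$. By (7), $\Lambda$ is a convergent power series in $z$ there. Thus, for both adjacent boxes and small $w>0$, $g_Q(w)$ is a power series in $w^{1/k}$, and the two series have the same set of exponents.

Any two boxes are joined by a finite chain of walls. The set of exponents is therefore common to all boxes, and it lies in $k^{-1}\mathbb Z$ for every order $k$ that occurs. These orders have greatest common divisor one, so the exponents are integers. Near each wall, $\Lambda$ is thus a power series in $W$. Two walls of the same box give the same series, so one series serves for all walls.

By analytic continuation, the functions $g_Q$ combine into one continuous function $g$ on $W(\Omega)$ with $\Lambda=g(W)$. It is analytic near $0$, and $g(0)=0$. Define $G$ by
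$$G'(w)=\frac1w\int_0^w\frac{g(y)}y\,dy .$$
Then $G$ is twice continuously differentiable, and $wG'+w^2G''=g$. Hence $\partial_i\partial_jG(W)=v_iv_j\,g(W)=F_{ij}$ for $i\ne j$. This gives (A′) and completes the proof of Theorem 3.1. ∎

## B Proofs for model assessment

### B.1 Proof of Proposition 3.2

The components in Theorem 3.1 may be arbitrarily large even when $F$ is bounded. We therefore count patterns of values of $F$ on a grid.

Let $J=\lceil7Lm/\varepsilon\rceil$, $\eta=Lm/J$ and $\delta=4L/J\le2\eta$. Given $q\in\mathcal S_L$, choose non-exceptional points $\xi_a\in((a-1)/J,\,a/J)$ for $a=1,\dots,J$. The array $F(\xi_{a_1},\dots,\xi_{a_m})$ defines a step function on the regular partition into $J^m$ cubes, and this step function is within $\eta$ of $F$. Also $|F|\le Lm$, because $F$ vanishes somewhere.

Call an interval *flat* if $G$ is within $\delta$ of an affine function on it.

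**Lemma B.1.** *In cases (A), (A′) and (A″), the arguments of $G$ which occur on the grid are covered by at most $(m+1)J$ compact flat intervals.*

*Proof.* Consider (A) and (A″). Let $T$ be the convex hull of the grid values of $u_2+\dots+u_m$, and put $\sigma_a=u_1(\xi_a)$. We must cover the windows $\sigma_a+T$.

*A criterion for flatness.* Let $U$ be a compact interval of values which $u_1$ takes on an interval of length at most $2/J$ within one slab. We claim that every compact subinterval of $U+T$ of length at most $\min(|U|,|T|)$ is flat.

If $[y,y+2b]$ lies in such a subinterval, we can write $y=\sigma+\tau$ with $\sigma,\sigma+b\in U$ and $\tau,\tau+b\in T$. Then
$$G(y)-2G(y+b)+G(y+2b)=F(x_1,z)-F(x_1',z)-F(x_1,z')+F(x_1',z')$$
for some $z,z'$ and some $x_1,x_1'$ with $|x_1-x_1'|\le2/J$. The absolute value is therefore at most $\delta$.

As in Whitney (1957), subtract from $G$ its chord on the subinterval. Centre the second difference at a point where the remainder has its largest modulus $M$, and let it reach the nearer end point. This gives $2M-M\le\delta$, proving the claim.

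*Moving between windows.* For consecutive grid points in one slab, let $U_a$ be the interval between $\sigma_a$ and $\sigma_{a+1}$. Each of the two windows is covered by the other together with one subinterval of $U_a+T$ of length $\min(|U_a|,|T|)$, which is flat. So once one window in a slab is covered, every further window in it costs one flat interval.

*The first window.* In case (A), label the coordinates so that $u_1$ has the largest range on the grid. Then $|U_a|\ge|T|/(mJ)$ for some $a$, and $\sigma_a+T$ is a union of $mJ$ flat intervals.

In case (A″), each slab containing grid points has one within $2/J$ of an exceptional value. Since $u_1$ is unbounded there, we can take $U\ni\sigma_a$ with $|U|\ge|T|$, so that window is itself flat. Adding constants to $u_1$ on the different slabs makes their intervals disjoint, so we may regard $G$ as a single function.

*Case (A′).* Let $u_1$ and $u_2$ have zeros, and let $\lambda$ be any value of $\prod_{j\ge2}u_j$. The function $x_1\mapsto G(\lambda u_1(x_1))$ is, up to a constant, the difference of two sections of $F$, one of them taken where $u_2=0$. It is therefore $2L$-Lipschitz.

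Let $\lambda_+$ and $\lambda_-$ be the largest and smallest among $0$ and the grid values of $\prod_{j\ge2}u_j$. The range of $u_1$ is an interval containing $0$, so every grid value of $\prod_j u_j$ lies in the range of $\lambda_+u_1$ or of $\lambda_-u_1$. The images of the $J$ cells under these two maps are flat. We may shrink them to compact intervals containing the same grid values. ∎

In the cases of Lemma B.1, replace $G(y)$ by the affine approximation belonging to the first interval that contains $y$. In cases (E) and (P), keep the array unchanged. In all cases we obtain an array within $\delta$ of the grid values of $F$.

Record how each entry compares with each threshold $k\eta$, for integers $|k|\le J+2$. These comparisons are determined by the signs of polynomials of degree at most $2m+1$ in at most $D=2^m+8mJ$ real parameters, as follows.

- For (E), the parameters are the coefficients of $P$ and the grid values of $u_i$ and $f_i$.
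- For (P), fix the sign of $\gamma$. The parameters are the coefficients of $P$, the grid values of $u_i$ and $e^{f_i/\gamma}$, and the numbers $e^{k\eta/\gamma}$. The polynomials are $P(u)\prod_i e^{f_i/\gamma}-e^{k\eta/\gamma}$.
- In the other cases, the parameters are the grid values of $u_i$ and $f_i$, and the end points and affine coefficients of the intervals. The polynomials compare each argument with each end point, and each candidate entry with each threshold.

In each case there are at most $J^m(m+1)J(2J+7)$ polynomials. By Warren (1968), in the form given by Goldberg and Jerrum (1995), $M$ polynomials of degree at most $\Delta$ in $D$ variables realise at most $(8e\Delta M)^D$ sign vectors in $\{-,0,+\}^M$. The logarithm of the number of records is therefore at most $CDm\log(2J)\le C\mathcal H(\varepsilon)$.

Two log-densities with the same record differ by at most $2\eta+2\delta+\eta\le7\eta\le\varepsilon$. Choose one density for each record that occurs. Finally, $\mathrm{TV}(q,r)=\int q\,(1-r/q)_+\le\|\log q-\log r\|_\infty$.

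For exchangeable $q$ of form (E) or (P), define $R$ as in Appendix A.2, with $x^0$ on the diagonal. The explicit form of $q$ shows that the sections of $R$, together with the constants, again span two dimensions. Since $R$ is symmetric, the $u_i$ can be taken equal and $P$ symmetric. Then $P$ has only $m+1$ free coefficients. ∎

### B.2 Proof of Theorem 3.3

By Hoeffding's inequality, both $\|\mathbb P_n-p\|_{\mathcal Y}$ and $\|\mathbb Q_N-q\|_{\mathcal Y}$ are at most $0.1\varepsilon$, except with probability at most
$$4|\mathcal N_{\varepsilon/10}|^2e^{-n\varepsilon^2/50}\le\alpha .$$
We work on this event. If $p=q$, the statistic is at most $0.2\varepsilon$, which proves part 1.

For part 2, choose net points $r,r'$ within $0.12\varepsilon$ of $p$ and $q$. Then $\|r-r'\|_{\mathcal Y}=\mathrm{TV}(r,r')\ge0.76\varepsilon$. The statistic is at least $(0.76-0.24-0.2)\varepsilon>0.3\varepsilon$.

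For part 3, let $r$ be a net point nearest to $q$. Then
$$\mathrm{TV}(\hat q,r)=\|\hat q-r\|_{\mathcal Y}\le2\|r-\mathbb Q_N\|_{\mathcal Y}\le2\,\mathrm{TV}(r,q)+0.2\varepsilon .$$
Since $\mathrm{TV}(r,q)\le\mathrm{TV}(q,\mathcal S_L)+0.1\varepsilon$, the triangle inequality gives the claim. ∎

### B.3 Proof of Theorem 3.4

In each construction $q$ is fixed, so the generated sample carries no information. We choose a random alternative $p$. Success is impossible if the mixture of the laws $p^{\otimes n}$ has total variation distance less than $1/3$ from $q^{\otimes n}$. This is the case when their $\chi^2$-divergence is less than $4/9$.

**Part 1.** Consider a density $P(u_1,\dots,u_m)$, with $P$ multi-affine and $u_i\in C^1[0,1]$, which is positive on the closed cube and has all scores of modulus less than $1$ there. It is a total variation limit of members of $\mathcal S_L$. To see this, approximate the $u_i$ in $C^1$ by non-constant polynomials, perturb the coefficients of $P$, and normalise. A generic perturbation is irreducible, because $F_{ij}\equiv0$ is a proper algebraic condition on the coefficients.

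For fixed $n$ and $N$, rejection probabilities are continuous in total variation. We may therefore use such densities, provided their separation exceeds $\varepsilon$. We take $q=1$.

*The term $\varepsilon^{-3}$.* Fix a non-zero $b\in C_c^\infty(0,1)$ with $\int b=0$ and $|b|,|b'|\le1/2$. For $\sigma\in\{\pm1\}^J$, put $u_\sigma(x)=\sum_a\sigma_ab(Jx-a+1)$. With independent uniform $\sigma,\sigma'$, let
$$p=1+J^{-1}u_\sigma(x_1)\,u_{\sigma'}(x_2).$$
Its scores have modulus at most $1/3$, and $\mathrm{TV}(p,1)=\|b\|_1^2/(2J)$.

Let $X,Y$ be independent averages of $J$ uniform signs, and put $\lambda=n\|b\|_2^4/J^2$. The usual sub-Gaussian bounds give, for $n<J^3$,
$$1+\chi^2\le\mathbb Ee^{\lambda XY}\le\mathbb Ee^{\lambda^2X^2/(2J)}\le(1-n^2/J^6)^{-1/2}.$$
For $n\le J^3/2$ this gives $\chi^2<4/9$. Take the largest $J$ with $\|b\|_1^2/(2J)>\varepsilon$.

*The term $e^{cm}$.* For $\sigma\in\{\pm1\}^m$, let $r_\sigma=\prod_i(1+\frac15\sigma_i\cos\pi x_i)$. Let $p$ be the average of $M=\lceil e^{m/1000}\rceil$ such densities, with independent uniform sign vectors. It is multi-affine in the $\cos\pi x_i$, and its scores have modulus at most $\pi/4$.

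By Hoeffding's inequality, the set $\{\sum_i\sigma_i\cos\pi x_i>m/20\}$ has probability at least $1-e^{-m/800}$ under $r_\sigma$, and at most $e^{-m/800}$ under $q$. Taking the union of the $M$ sets gives
$$\mathrm{TV}(p,1)\ge1-(M+1)e^{-m/800}>1/2$$
for large $m$. Under the mixture, the sample is exactly uniform conditionally on no two observations using the same component. That condition fails with probability at most $n^2/(2M)$, so success requires $n^2\ge2M/3$. Bounded $m$ is absorbed into the constant.

**Part 2.** Fix $m$, and let $h>0$ be small. Let $s_0$ be a multiple of $3mh$ nearest to $m/2$, and take
$$q(x)\propto\exp G\Big(\sum_jx_j-s_0\Big),\qquad G(s)=\tfrac12\sqrt{s^2+h^2}.$$
Then $c_m\le q\le C_m$, $|G'|\le1/2$ and $G''>0$. Moreover, $G''\ge c_m/h$ for $|s|\le mh$.

Let $\mathcal Z$ be the set of $z\in(3mh\mathbb Z)^m\cap[h,1-h]^m$ with $\sum_j z_j=s_0$. Its size lies between $c_mh^{1-m}$ and $C_mh^{1-m}$. Fix non-zero $\psi_j\in C_c^\infty(-1,1)$, with $\psi_1$ odd and the others even. For independent uniform signs $\sigma_z$, put
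$$b_z(x)=\kappa h\prod_j\psi_j\Big(\frac{x_j-z_j}h\Big),\qquad p=q\,\Big(1+\sum_{z\in\mathcal Z}\sigma_zb_z\Big).$$

The bumps have disjoint supports, contained in $\{|\sum_j x_j-s_0|\le mh\}$. Reflection through $z$ shows that $\int qb_z=0$. For small $\kappa$, the first derivatives of $\log(1\pm b_z)$ are bounded by $C_m\kappa$, and the second derivatives by $C_m\kappa/h$. We can therefore fix $\kappa>0$, depending only on $m$, so that $p$ is a density whose scores are bounded by $1$ and whose logarithm has all mixed second derivatives positive. Thus $p$ and $q$ are irreducible and definite.

Consider the smooth summary
$$t_i=\Big(\sum_{j\ne i}x_j,\ \ \sum_{z\in\mathcal Z}\sigma_z\prod_{j\ne i}\psi_j\Big(\frac{x_j-z_j}h\Big)\Big).$$
At most one $z$ contributes to the second component. If that component is zero, the line through $x_{-i}$ is unperturbed. Otherwise it gives the amplitude of the bump on the line, and $z_i$ is the unique multiple of $3mh$ within $mh$ of $s_0-\sum_{j\ne i}x_j$. So $t_i$ determines the $i$-th full conditional, and $p,q\in\mathcal S_L^{(2)}$.

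Finally, $\mathrm{TV}(p,q)\ge c_mh^2$ and $\int qb_z^2\le C_mh^{m+2}$. Therefore
$$1+\chi^2\le\prod_{z\in\mathcal Z}\cosh\Big(n\int qb_z^2\Big)\le\exp\big(C_mn^2h^{m+5}\big).$$
Taking $h=(\varepsilon/c_m)^{1/2}$ shows that success requires $n\ge c_m\varepsilon^{-(m+5)/4}$. ∎
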